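\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\vep}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\Sig}{\operatorname{Sig}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\sh}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\alg}{\texttt{AuditSig}}

\title{Minimax Regret of Signature Contextual Bandits\\ with Unknown Approximation Error}
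\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$-armed contextual bandits whose path-dependent rewards lie within $\vep$ of linear functionals of $D$ signature features. Guo, He and Li proved a regret bound of order $\tO(D\sqrt{KT}+\vep\sqrt D\,T)$ for this problem under a non-degeneracy condition. We remove that condition and find the optimal rate. When the actions do not influence the data process, the minimax regret is, up to logarithmic factors and truncation at $T$,
\[
\sqrt{KDT}+\vep T+\min\bigl\{\vep\sqrt D\,T,\ \sqrt{K\vep}\,D^{1/4}T^{3/4}\bigr\}.
\]
One algorithm, \alg, attains this rate for every $\vep$ without knowing it, even if future contexts depend on past reward noise. The matching lower bound is realized by signatures of Lipschitz paths, in every dimension and at every depth. \alg\ takes exponential time. A polynomial-time variant has regret $\tO(\sqrt{KDT}+\vep\sqrt{\min\{K,D\}}\,T)$, and a second variant improves the earlier bound when the contexts do react to the actions.
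\end{abstract}

\section{Introduction}

\paragraph{Contextual bandits on paths.} In many sequential decision problems, the value of an action depends on the recent trajectory of an observed process. Guo, He and Li \cite{GHL} describe the trajectory by its signature up to depth $N$ and fit one linear model per action. The outcome is a disjoint linear bandit with $K$ actions, $D$ features and a uniform approximation error $\vep$. Truncation makes $\vep$ positive and unknown in general, and $D$ grows exponentially with $N$. The joint dependence of the regret on $\vep$ and $D$ therefore decides how useful the representation is.

\paragraph{Existing work.} The main regret theorem of \cite{GHL} gives $\tO(D\sqrt{KT}+\vep T\sqrt{D/\rho})$ for the algorithm \texttt{DisSigUCB}. Here $\rho$ is an assumed lower bound on the eigenvalues of the averaged conditional second moments of the selected features.

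General bandit methods also apply; see Table~\ref{tab}. \texttt{SupLinUCB} \cite{Auer,CLRS} has the smallest estimation term and tolerates unknown misspecification \cite{Tak}. It multiplies $\vep$ by the square root of the dimension, and its analysis needs contexts that are independent of the noise. \texttt{SquareCB} \cite{FR,FGMZ} multiplies $\vep$ by $\sqrt K$, and \texttt{Exp4} \cite{ACFS}, run on a net of coefficient vectors, multiplies it by a constant. Both lose $\sqrt K$ in the estimation term. Jin \cite{Jin} recently found the minimax rate of well-specified linear bandits with adaptively chosen action sets. For kernelized bandits, Maran and Szepesv\'ari \cite{MS} remove the amplification of $\vep$ under spectral conditions.

The known lower bound of order $\vep\sqrt D\,T$ \cite{DKWY,LSW} concerns a shared parameter and about as many actions as rounds. In the disjoint model that many actions already force linear regret, so it does not settle the present question.

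\begin{table}[t]
\centering\footnotesize
\caption{Regret in the disjoint model, up to logarithms. Shared-parameter results are applied in dimension $KD$, except that \texttt{SupLinUCB} is credited with the smaller bias of action-by-action regression.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\textbf{Method}&\textbf{Regret}&\textbf{Limitation}\\
\midrule
\texttt{DisSigUCB} \cite{GHL}&$D\sqrt{KT}+\vep T\sqrt{D/\rho}$&non-degeneracy\\
\texttt{SupLinUCB} \cite{CLRS,Tak}&$\sqrt{KDT}+\vep\sqrt D\,T$&contexts independent of noise\\
\texttt{SquareCB} \cite{FR,FGMZ}&$K\sqrt{DT}+\vep\sqrt K\,T$&\\
\texttt{Exp4} on a net \cite{ACFS}&$K\sqrt{DT}+\vep T$&exponential time\\
\texttt{Repair-IX} \cite{Jin}&$K^{3/4}\sqrt{DT}$&$\vep=0$, exponential time\\
\midrule
Theorems \ref{thm:main}, \ref{thm:lower} (optimal)&$\sqrt{KDT}+\vep T+\min\{\vep\sqrt D\,T,\sqrt{K\vep}D^{1/4}T^{3/4}\}$&exponential time\\
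Theorem \ref{thm:fast}&$\sqrt{KDT}+\vep\sqrt{\min\{K,D\}}\,T$&\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our work.} We show that the minimax regret is, up to logarithmic factors,
\begin{equation}\label{eq:psi}
\Psi:=\min\Bigl\{T,\ \sqrt{KDT}+\vep T+\min\bigl\{\vep\sqrt D\,T,\ \sqrt{K\vep}\,D^{1/4}T^{3/4}\bigr\}\Bigr\}.
\end{equation}
This can be polynomially smaller than all earlier entries of Table~\ref{tab} at once. If $D=K$, $\vep=K/\sqrt T$ and $T\ge K^3$, every earlier entry that applies is at least $K^{3/2}\sqrt T$, whereas $\Psi\asymp K^{5/4}\sqrt T$. Our contributions are as follows.
\begin{itemize}
\item \alg\ has regret $\tO(\Psi)$ with high probability. It needs no non-degeneracy and no knowledge of $\vep$. The norms of the features and coefficients enter only logarithmically (Theorem~\ref{thm:main}).
\item No algorithm does better by more than logarithmic factors, even if it knows $\vep$ (Theorem~\ref{thm:lower}).
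\item Two simpler variants cover polynomial running time and action-dependent contexts (Theorems~\ref{thm:fast} and~\ref{thm:react}). Each improves the bound of \cite{GHL}, up to logarithms.
\end{itemize}

Several of our tools are borrowed. Elimination over accuracy levels comes from \cite{Auer,CLRS}. Treating sparse sequences of repairs to a ridge estimate as experts is the device of Jin \cite{Jin}, which is related to \cite{BPS,CCG}. We combine the experts by defensive forecasting \cite{VTS} with randomly requested labels \cite{CLS}, trading label requests against mistakes in the spirit of \cite{SZB}. Truncated regression estimates are familiar from heavy-tailed bandits \cite{SYKL}.

The upper bound has two new ingredients. The first sorts the actions into tiers, so that the learner can imitate a full-information regression using only its own random numbers. The second monitors the actions at random, unequal rates. This detects excessive prediction error at a regret cost of only $\tO(\sqrt{KDT})$ and makes adaptation to $\vep$ possible.

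\paragraph{Organization.} Sections~\ref{sec:problem} and~\ref{sec:sig} set up the problem and the features. Section~\ref{sec:alg} presents \alg, and Section~\ref{sec:regret} analyzes it. Section~\ref{sec:lower} gives the lower bound and Section~\ref{sec:variants} the variants. Deferred proofs are in the appendices.

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\|x\|_V^2=x^\top Vx$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $c,C$ are positive absolute constants. We use Ville's inequality: a nonnegative supermartingale started at $M_0>0$ ever reaches $M_0/\delta$ with probability at most $\delta$.

\section{Problem Formulation}\label{sec:problem}

Let $X$ be a continuous process in $\R^d$, and fix a window length $L$ and $K\ge2$ actions. In round $t\in[T]$ the learner sees $X_{[t-L,t]}$, picks $A_t\in[K]$, and observes $r_{t,A_t}$, where
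\[
r_{t,a}=\mu_{t,a}+\eta_{t,a},\qquad \mu_{t,a}=f_a(X_{[t-L,t]}).
\]
The functionals $f_a$ are continuous and unknown. The regret is $R(T)=\sum_{t=1}^T(\max_a\mu_{t,a}-\mu_{t,A_t})$.

\begin{assumption}\label{as:noise}
There is a filtration $(\cH_t)$ such that $X_{[t-L,t]}$ is $\cH_t$-measurable, $\eta_{t,a}$ is $\cH_{t+1}$-measurable, and $\E[e^{\alpha\eta_{t,a}}\mid\cH_t]\le e^{\alpha^2/2}$ for all $\alpha\in\R$. The learner's random numbers are independent of $\cH_{T+1}$.
\end{assumption}

Thus the actions determine what is observed but do not alter the data. This is the case in all experiments of \cite{GHL}, although their proof does not need it; Theorem~\ref{thm:react} dispenses with it. The process may be nonstationary, and it may depend on past noise. Such dependence arises in the sensor and staffing applications of \cite{GHL}, where the reward involves the next window.

\section{Linear Functional Representation by Signature}\label{sec:sig}

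For a window $Y$, parametrized on $[0,L]$, put $Y^0_s=s$. The signature coordinate of a word $i_1\cdots i_n$ over $\{0,\dots,d\}$ is
\[
\Sig^{i_1\cdots i_n}(Y)=\int_{0<s_1<\dots<s_n<L}dY^{i_1}_{s_1}\cdots dY^{i_n}_{s_n}.
\]
We assume these integrals are defined and use the pruned feature $\bar x(Y)$ of \cite{GHL}. It lists the endpoint $Y_L$, the constant $1$, and the coordinates of all words of length at most $N$ that end in a nonzero letter. For $N\ge1$ its dimension is $D=d+(d+1)^N$. Write $x_t=\bar x(X_{[t-L,t]})$.

\begin{assumption}\label{as:approx}
All windows lie in a compact set $\cK$. There are $\beta_a\in\R^D$ with $|\beta_a|\le S$ such that, for all $Y\in\cK$ and $a\in[K]$,
\[
|f_a(Y)|\le1,\qquad|\bar x(Y)|\le B,\qquad|f_a(Y)-\langle\beta_a,\bar x(Y)\rangle|\le\vep .
\]
\end{assumption}

The learner knows $B,S>0$ but not $\vep$. In \cite{GHL}, $D$ and $\vep$ are called $d_{\Sig}$ and $\vep_N$. The bound on $f_a$ is a normalization, since $f_a$ is continuous on a compact set. If the windows lie in $\cK$ only with probability $1-\delta'$, our upper bounds hold with $\delta'$ added to the failure probability: in the analysis, replace each offending window by a fixed element of $\cK$.

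Signature coordinates obey polynomial identities, so a hard instance cannot use arbitrary vectors of $\R^D$. The next result, proved in Appendix~\ref{app:lower}, shows that a large cube is nevertheless available.

\begin{prop}[A cube in signature space]\label{prop:cube}
Let $L=1$. There are an integer $k\ge D/(4N)$ and a matrix $P\in\R^{k\times D}$, with rows of norm at most $D^{6N}$, with the following property. For all $y_1,\dots,y_T\in\{-1,0,1\}^k$, some $1$-Lipschitz piecewise linear path $X$ satisfies $Px_t=y_t$ and $|x_t|\le\sqrt D$ for every $t$.
\end{prop}

\section{\alg\ Algorithm}\label{sec:alg}

Fix $\delta\in(0,1)$ and set
\[
\iota=200\log\frac{KTD(2+BS)}{\delta},\qquad J=\lfloor\log_2K\rfloor .
\]
Then $\iota\ge400$, and each of $J+1$, $\sum_{i\le K}1/i$, $1+\log_2T$ and $\log(1+TB^2S^2)$ is at most $\iota/100$.

\paragraph{Levels and phases.} Each round passes through levels $\ell=0,1,\dots$ with a shrinking set $\cA$ of actions, until some level plays an action. Level $\ell$ has accuracy $g=2^{-\ell}$ and an audit rate $\phi$, which starts at
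\[
\phi_0(g)=\frac{\iota^2}{g}\sqrt{\frac{KD}{T}} .
\]
When a level raises an \emph{alarm}, it doubles $\phi$, discards its data, and begins a new \emph{phase}. A level with $\phi>1/\iota$ is \emph{saturated} and has no further phases. All objects below belong to one phase of one level. For $0\le j\le J$, put
\[
n=\phi T/K,\qquad w=g/\iota^2,\qquad p_j=2^{-j}\phi,\qquad h_j=p_jw^2 .
\]

\paragraph{Estimating rewards via regression.} For each action $a$ and \emph{tier} $j\in\{0,\dots,J\}$, the \emph{unit} $(a,j)$ keeps an initially empty set $\cT$ of recorded rounds and the matrix
\[
V=V_{a,j}=S^{-2}I+\sum_{s\in\cT}x_sx_s^\top .
\]
The reward $r_{s,a}$ of a recorded round is collected for the unit only with a known probability $\pi_s\ge p_j$. Let $I_s$ indicate that it was collected. The unit is \emph{queried} in round $t$ only if $\|x_t\|^2_{V^{-1}}\le h_j$. With $c_s=x_t^\top V^{-1}x_s$, define
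\begin{equation}\label{eq:b}
b_t=\sum_{s\in\cT}c_sr_{s,a},\qquad
\hat b_t=\sum_{s\in\cT}\frac{I_s}{\pi_s}\,c_sr_{s,a}\one\{|c_s|\le p_jw\}.
\end{equation}
Here $b_t$ is the ridge prediction under full information, and $\hat b_t$ is its observable substitute.

\paragraph{Correcting the bias via audits.} An \emph{expert} of the unit is a vector $z\in\mathbb Z^T$ with $\|z\|_1\le T$. Its prediction $F_{t,z}$ is the projection onto $[-1,1]$ of
\[
\hat b_t+\frac g{h_j}\,x_t^\top V^{-1}\sum_{s\le t}z_sx_s .
\]
A \emph{forecaster} keeps weights $W_z$, initially $\varpi_z=e^{-3\iota\|z\|_1}$. At a query it outputs the smallest $\hat\mu\in[-1,1]$ such that
\begin{equation}\label{eq:balance}
\sum_zW_z\sigma_z=0,\qquad\text{where}\quad
\sigma_z=\sgn(F_{t,z}-\hat\mu)\min\Bigl\{1,\Bigl(\frac{|F_{t,z}-\hat\mu|}{g}-4\Bigr)_+\Bigr\}.
\end{equation}
A root exists because the sum is continuous in $\hat\mu$, nonnegative at $-1$ and nonpositive at $1$. If the forecaster is \emph{audited}, action $a$ is played and
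\begin{equation}\label{eq:update}
W_z\leftarrow W_z\exp\bigl(v_z(r_{t,a}-\hat\mu)-5v_z^2\bigr),\qquad v_z=g\sigma_z/11 .
\end{equation}

\paragraph{Choosing the audit rate.} Each phase draws a uniform permutation $(U_a)$ of $[K]$ and sets counters $Z_a=0$. Unit $(a,j)$ has two forecasters. The \emph{main} one is audited with probability $p_j$, and the \emph{shadow} one with probability $\phi/U_a$. The counter $Z_a$ records their disagreements, and too many disagreements raise the alarm.

\begin{algorithm}[H]
\caption{\alg$(T,N,B,S,\delta)$}\label{alg}
\small
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Compute $x_t$ and set $\cA\gets[K]$
\For{$\ell=0,1,\dots$, leaving this loop as soon as an action is played}
\State If level $\ell$ is saturated, play the first action of $\cA$
\State $\cR\gets\cA$
\For{$j=J,\dots,0$}
\State For each $a\in\cR$ with $\|x_t\|^2_{V_{a,j}^{-1}}\le h_j$, set $j(a)\gets j$ and remove $a$ from $\cR$
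\If{$|\cR|\ge2^j$}\Comment{training round}
\State Record $t$ in the tier-$j$ units of the first $2^j$ actions of $\cR$, with $\pi_t=2^{-j}$
\State Play one of these actions uniformly at random and collect its reward
\EndIf
\EndFor
\State For $a\in\cA$, query unit $(a,j(a))$ for its main forecast $\hat\mu_{t,a}$ and shadow forecast $\tilde\mu_{t,a}$
\State For $a\in\cA$, add $\one\{|\hat\mu_{t,a}-\tilde\mu_{t,a}|>16g\}$ to $Z_a$, and raise the alarm if $Z_a>2nU_a$
\State Select at most one queried forecaster, each with its audit probability
\State If one is selected, play its action and update it by \eqref{eq:update}\Comment{audit round}
\State $\cA\gets\{a\in\cA:\hat\mu_{t,a}\ge\max_{a'\in\cA}\hat\mu_{t,a'}-48g\}$
\EndFor
\State Every level that raised an alarm doubles $\phi$ and restarts
\EndFor
\end{algorithmic}
\end{algorithm}

Tier $j$ is entered with $|\cR|<2^{j+1}$. Hence, if no training occurs, every action of $\cA$ receives a tier, and fewer than $2^{j+1}$ receive tier $j$. The audit probabilities therefore sum to at most
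\begin{equation}\label{eq:auditprob}
2(J+1)\phi+\phi\sum_{i\le K}1/i\le\iota\phi\le1 .
\end{equation}
Each phase makes its random choice in round $t$ with its own uniform variable $\upsilon_t\in[0,1]$. For audits, the forecasters receive consecutive subintervals of $[0,1]$, \emph{with all main forecasters first}. The main audits then do not depend on $U$.

\section{Regret Analysis of \alg}\label{sec:regret}

\begin{theorem}[Regret of \alg]\label{thm:main}
Under Assumptions~\ref{as:noise} and~\ref{as:approx}, with probability at least $1-\delta$,
\[
R(T)\le C\iota^5\sqrt{KDT}+192\,\vep T+C\iota^2\min\bigl\{\vep\sqrt D\,T,\ \sqrt{K\vep}\,D^{1/4}T^{3/4}\bigr\}.
\]
\end{theorem}

\begin{remark}[Four regimes]
As long as $\Psi<T$,
\[
\Psi\asymp\begin{cases}
\sqrt{KDT},&\vep\sqrt T\le\sqrt{K\vee D},\\
\vep\sqrt D\,T,&\sqrt{K\vee D}<\vep\sqrt T\le(K\vee D)/\sqrt D,\\
\sqrt{K\vep}\,D^{1/4}T^{3/4},&(K\vee D)/\sqrt D<\vep\sqrt T\le K\sqrt D,\\
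\vep T,&K\sqrt D<\vep\sqrt T.
\end{cases}
\]
The term $\vep\sqrt D\,T$ of \cite{GHL} is the optimal rate in the second regime, which is empty when $K\le D$. We have not optimized the constants or the powers of $\iota$.
\end{remark}

The proof has three steps. We first charge every round to one level. We then bound the mistakes of a single forecaster. Finally, we show that the alarm keeps the cost of each level close to what the best audit rate would give. The lemmas are proved in Appendix~\ref{app:upper}.

\paragraph{Decomposing the regret.} A forecast is a \emph{mistake} if it is more than $8g$ away from $\mu_{t,a}$. A main forecast is a \emph{gross error} if it is more than $24g$ away. We \emph{charge} a round to the first level that plays an action or makes a gross error in that round.

\begin{lemma}\label{lem:charge}
A round charged to a level of accuracy $g$ has regret at most $192g$.
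\end{lemma}

For the analysis, we continue each phase until round $T$, ignoring its alarm. This is well defined, because the rounds and action sets that reach level $\ell$ depend only on the data and on levels $0,\dots,\ell-1$. The continued phase agrees with the actual one up to and including the round of its alarm. Let $\mathcal E$ be the $\sigma$-field generated by $\cH_{T+1}$ and the random numbers of the earlier levels and of the earlier phases of level $\ell$. The construction gives three facts.
\begin{enumerate}
\item[(F1)] The starting round, tiers, queries, recorded sets and probabilities $\pi_s$ are $\mathcal E$-measurable. Given $\mathcal E$, the indicators $I_s$ of a unit are independent, with means $\pi_s$.
\item[(F2)] The main forecasts and their errors are determined by $\mathcal E$ and $(\upsilon_t)$. They are therefore independent of $U$.
\item[(F3)] Everything computed in round $t$ before the reward is seen depends only on $\cH_t$ and the random numbers drawn so far. Given these, $\eta_{t,a}$ is still $1$-sub-Gaussian.
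\end{enumerate}
Let $\Omega_0$ be the event that $\eta_{t,a}^2\le2\iota$ for all $t$ and $a$. It fails with probability at most $2KTe^{-\iota}$.

\paragraph{Mistakes of one forecaster.} Fix a unit $(a,j)$ and write $h=h_j$.

\begin{lemma}[Subsampling]\label{lem:sample}
On $\Omega_0$, outside an event of probability $2Te^{-\iota}$, we have $|\hat b_t-b_t|\le g$ at every query.
\end{lemma}

To construct a good expert, start from $z=0$ and track
\[
q=V^{-1}\Bigl(\sum_{s\in\cT}r_{s,a}x_s+\frac gh\sum_sz_sx_s\Bigr)-\beta_a .
\]
At a query with $|\langle q,x_t\rangle|>g$, a \emph{repair} subtracts $\sgn\langle q,x_t\rangle$ from $z_t$. We consider two rules: repair at each query until $|\langle q,x_t\rangle|\le g$, or never repair. Let $m$ count the repairs. For $s\in\cT$, let $\lambda_s=\|x_s\|^2_{V^{-1}}$ and $\kappa_s=\langle q,x_s\rangle$, both evaluated just before $s$ is recorded.

\begin{lemma}[Potential]\label{lem:pot}
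At most $\iota D/h$ recorded rounds have $\lambda_s>h$. For either rule, on $\Omega_0$ and outside an event of probability $e^{-\iota}$, at all times
\begin{equation}\label{eq:pot}
\|q\|_V^2+\frac{g^2}hm+\frac14\sum_{s\in\cT}\frac{\kappa_s^2}{1+\lambda_s}\le\iota^2D+6\vep^2|\cT| .
\end{equation}
\end{lemma}

Call $z$ \emph{accurate} at a query if $|F_{t,z}-\mu_{t,a}|\le3g$. Let $z^*$ be the final vector produced by the first rule. Before projection, its prediction is $(\hat b_t-b_t)+\langle q,x_t\rangle+\langle\beta_a,x_t\rangle$. On the events above, it is therefore accurate at every query if $g\ge\vep$. \alg\ records only rounds with $\lambda_s>h$, so Lemma~\ref{lem:pot} gives
\begin{equation}\label{eq:m}
\|z^*\|_1\le m\le\frac{\iota^2Dh}{g^2}+\nu,\qquad\nu:=\frac{6\iota D\vep^2}{g^2}.
\end{equation}

\begin{lemma}[Mistake bound]\label{lem:fore}
Suppose that a forecaster is audited with probability $p$ at each query. Outside an event of probability $4e^{-\iota}$, the following holds for all $z\in\mathbb Z^T$ simultaneously: if $z$ is accurate at every query, the forecaster makes at most $\iota^2\|z\|_1/(pg^2)$ mistakes.
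\end{lemma}

The bound vanishes for $z=0$. This is needed when there are many more actions than features.

\paragraph{Cost of one level.} Define
\[
\phi_1(g)=\frac{\iota^2K\vep}{g^2}\sqrt{\frac DT},\qquad
\bar\phi(g)=\begin{cases}\phi_0(g),&g\ge\iota\vep\sqrt D,\\ \phi_0(g)\vee\phi_1(g),&\text{otherwise.}\end{cases}
\]
The next two lemmas concern a phase with $g\ge\vep$. They hold on $\Omega_0$ and on the events of Lemmas~\ref{lem:sample}--\ref{lem:fore} for all units of that phase.

\begin{lemma}[No false alarm]\label{lem:alarm}
The shadow forecasters of action $a$ make at most $nU_a$ mistakes in total. If $\phi\ge\bar\phi(g)$, the phase raises no alarm.
\end{lemma}

\begin{lemma}[Cost of a phase]\label{lem:cost}
Outside a further event of probability $2e^{-\iota}$, at most $5\iota^2\phi T$ rounds of the actual phase are charged to its level. This holds even if $\phi<\bar\phi(g)$.
\end{lemma}

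\begin{proof}[Proof of Theorem~\ref{thm:main}]
An unsaturated level has $g\ge T^{-1/2}$ and $T^{-1/2}\le\phi\le1$. So at most $\iota$ levels are reached, and there are at most $T^2$ possible phases, each with at most $K^2$ units. All exceptional events together have probability at most $15K^2T^3e^{-\iota}\le\delta$. We work outside them.

Fix a level with $g\ge\vep$. By Lemma~\ref{lem:alarm}, its rate never exceeds $2\bar\phi(g)$, so the rates of its phases sum to at most $4\bar\phi(g)$. If the level is ever saturated, then $T\le2\iota\bar\phi(g)T$. By Lemma~\ref{lem:cost}, it is charged at most $21\iota^2\bar\phi(g)T$ rounds in all. Lemma~\ref{lem:charge} now gives, for every $g_*\ge\vep$,
\[
R(T)\le192g_*T+C\iota^2T\sum_{g\ge g_*}g\,\bar\phi(g),
\]
where the sum runs over the levels reached. The terms $\phi_0$ contribute at most $C\iota^5\sqrt{KDT}$.

With $g_*=\iota\vep\sqrt D$ there are no other terms. This proves the first branch of the minimum and covers $\vep=0$. For any $g_*>0$, the terms $\phi_1$ form a geometric series and contribute at most $C\iota^4K\vep\sqrt{DT}/g_*$. The choice $g_*=\vep+\iota^2\sqrt{K\vep}\,(D/T)^{1/4}$ proves the second branch.
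\end{proof}

\section{Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $L=1$, $K\ge2$, $d,N,T\ge1$ and $\vep\in[0,1]$. For every algorithm there is an instance satisfying Assumptions~\ref{as:noise} and~\ref{as:approx}, with $B=\sqrt D$ and $S=TD^{6N}$, on which
\[
\E R(T)\ge\frac{c\,\Psi}{\sqrt N\log(2KT)} .
\]
The path $X$ is deterministic and $1$-Lipschitz, and the noise is i.i.d.\ standard Gaussian.
\end{theorem}

Since $N\le\log_2D$, these values of $B$ and $S$, with $\delta=1/(2T)$, give $\iota\le C(\log(KT)+\log^2D)$. Also $R(T)\le2T$. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore match up to a power of $\log(KDT)$, for all $K,d,N,T$ and $\vep$.

The proof, in Appendix~\ref{app:lower}, builds on the nearly orthogonal vectors of \cite{DKWY,LSW}. Its idea explains the third regime. An action with advantage $\Delta$ stays hidden for about $K/\Delta^2$ rounds. To fill the horizon with such blocks, each action must be the hidden one in about $s=T\Delta^2/K^2$ of them. A linear functional can single out $s$ random contexts with uniform error about $\Delta\sqrt{s/D}$. Setting this error equal to $\vep$ gives $\Delta T=\sqrt{K\vep}\,D^{1/4}T^{3/4}$.

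\section{Two Variants of \alg}\label{sec:variants}

Both results of this section are proved in Appendix~\ref{app:variants}. Neither algorithm needs to know $\vep$.

\subsection{Polynomial running time}

Keep $\phi=\phi_0(g)$ fixed, remove the forecasters and alarms, and use $\hat\mu_{t,a}=\hat b_t$. Whenever a unit with $2^j<D$ is queried, audit it with probability $p_j$. It then records the round with $\pi_t=p_j$, whether or not the audit took place. Units with $2^j\ge D$ are not audited. The resulting algorithm evaluates only \eqref{eq:b} and the norms $\|x_t\|_{V^{-1}}$. Given the features, it uses a number of arithmetic operations polynomial in $K,D,T$.

\begin{theorem}\label{thm:fast}
Under Assumptions~\ref{as:noise} and~\ref{as:approx}, with probability at least $1-\delta$, this variant satisfies
\[
R(T)\le C\iota^5\sqrt{KDT}+C\iota\,\vep\sqrt{K\wedge D}\,T .
\]
\end{theorem}

\subsection{Contexts that react to the actions}

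Now let each window depend arbitrarily on past actions and rewards. In place of Assumption~\ref{as:noise}, require only that the observed noise be $1$-sub-Gaussian given the past, the current window and the learner's current random choices. Set
\[
G=\min\{D\sqrt{KT},\ K^{3/4}\sqrt{DT}\}.
\]
A level is now saturated if $g<\iota^3G/T$. Any other level uses the fixed rate $\phi=G/(gT)$ and has one unit per action, with threshold $h=KDg/G$. If some $a\in\cA$ has $\|x_t\|^2_{V_a^{-1}}>h$, one such action is played and recorded in its unit. All recorded rewards are then observed, and we take $\hat b_t=b_t$. Each unit has only a main forecaster, audited with probability $\phi/K$. There are no alarms.

\begin{theorem}\label{thm:react}
In this model, under Assumption~\ref{as:approx}, with probability at least $1-\delta$,
\[
R(T)\le C\iota^3G+192\,\vep T+C\iota T\min\bigl\{\vep\sqrt D,\ (K^2D\vep^2/G)^{1/3}\bigr\}.
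\]
\end{theorem}

Up to logarithms, this is never larger than the bound of \cite{GHL}, and it needs no non-degeneracy. For $\vep=0$ it recovers the better of the rates of \cite{GHL} and \cite{Jin}. For fixed $K,D,\vep$, the average regret is at most $192\vep+o(1)$ as $T\to\infty$, with no factor $\sqrt D$.

\section{Conclusion}

For data that the actions do not influence, the minimax regret of signature contextual bandits is given by \eqref{eq:psi} up to logarithms, and ignorance of the approximation error costs at most logarithmic factors. We have not shown that this rate is attainable in polynomial time. Nor do we claim that Theorem~\ref{thm:react} is optimal in $\vep$: a reacting process could learn the ranks $U_a$ from the actions, so the alarm argument does not extend to it.

\appendix

\section{Detailed Proofs in Section \ref{sec:regret}}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:charge}}
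At level $0$ every gap is at most $2$. Suppose that a level of accuracy $g'$ receives a set containing an optimal action and makes no gross error. Then that action survives the elimination, and every survivor has gap at most $48g'+2\cdot24g'=96g'$. By induction, all actions entering the charged level have gap at most $96\cdot2g$. The sets $\cA$ decrease, so the action played is one of them.\qed

\subsection{Proof of Lemma \ref{lem:sample}}
Condition on $\mathcal E$. This fixes all rewards and, by (F1), all coefficients $c_s$. On $\Omega_0$ we have $|r_{s,a}|\le\iota$. At a query,
\[
\sum_{s\in\cT}c_s^2\le\|x_t\|^2_{V^{-1}}\le p_jw^2 .
\]
The terms of $b_t$ with $|c_s|>p_jw$ have total absolute value at most $\iota\sum_sc_s^2/(p_jw)\le\iota w$. The remaining part of $\hat b_t-b_t$ is a sum of independent centered variables $(I_s/\pi_s-1)c_sr_{s,a}$. Each is bounded by $\iota w$, and their total variance is at most $\iota^2\sum_sc_s^2/p_j\le(\iota w)^2$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,
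\[
|\hat b_t-b_t|\le\iota w\bigl(1+\sqrt{2\iota}+2\iota/3\bigr)\le\iota^2w=g .
\]
A union bound over the queries finishes the proof.\qed

\subsection{Proof of Lemma \ref{lem:pot}}
Recording round $s$ multiplies $\det V$ by $1+\lambda_s$. Hence
\begin{equation}\label{eq:det}
\sum_{s\in\cT}\log(1+\lambda_s)\le D\log(1+TB^2S^2)\le\iota D/100 .
\end{equation}
Since $h\le1$, we have $\log(1+h)\ge h/2$, and the first claim follows.

Initially $\|q\|_V^2=|\beta_a|^2/S^2\le1$. A repair changes $\|q\|_V^2$ by
\[
-\frac{2g}h|\langle q,x_t\rangle|+\frac{g^2}{h^2}\|x_t\|^2_{V^{-1}}\le-\frac{g^2}h .
\]
In particular, the repairs at each query terminate.

Now let round $s$ be recorded, and put $\xi=r_{s,a}-\langle\beta_a,x_s\rangle$. The new values are $V'=V+x_sx_s^\top$ and $q'=V'^{-1}(Vq+\xi x_s)$. The Sherman--Morrison formula gives
\[
\|q'\|_{V'}^2-\|q\|_V^2=\xi^2-\frac{(\xi-\kappa_s)^2}{1+\lambda_s}
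=\frac{\lambda_s\xi^2+2\xi\kappa_s-\kappa_s^2}{1+\lambda_s}.
\]
We have $|\xi-\eta_{s,a}|\le\vep$. Thus $\xi^2\le2\vep^2+4\iota$ on $\Omega_0$, and $2\xi\kappa_s\le2\eta_{s,a}\kappa_s+4\vep^2+\kappa_s^2/4$. The increment is therefore at most
\[
6\vep^2+4\iota\log(1+\lambda_s)+\zeta_s-\frac{\kappa_s^2}{4(1+\lambda_s)},
\qquad\zeta_s:=\frac{2\eta_{s,a}\kappa_s-\kappa_s^2/2}{1+\lambda_s}.
\]
The variable $\kappa_s$ involves only rewards of rounds before $s$, which are $\cH_s$-measurable. By (F3), $\exp(\frac14\sum_{s\in\cT}\zeta_s)$ is a supermartingale. So $\sum_{s\in\cT}\zeta_s\le4\iota$ at all times, except with probability $e^{-\iota}$. Summing all increments and using \eqref{eq:det} proves \eqref{eq:pot}, since $1+\iota^2D/25+4\iota\le\iota^2D$.\qed

\subsection{Proof of Lemma \ref{lem:fore}}
The claim is trivial if $\|z\|_1>T$, so we consider only experts. At a query write $\Delta=\mu_{t,a}-\hat\mu\in[-2,2]$. If $z$ is accurate there, then
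\begin{equation}\label{eq:stake}
\sigma_z\Delta\ge g\sigma_z^2,\qquad\text{and}\qquad|\sigma_z|=1\ \text{ if the forecast is a mistake.}
\end{equation}
Indeed, $\sigma_z\ne0$ means $|F_{t,z}-\hat\mu|>4g$, so $\Delta$ has the sign of $\sigma_z$ and $|\Delta|>g$. A mistake gives $|F_{t,z}-\hat\mu|>5g$.

Let $\Gamma_z$ be the factor in \eqref{eq:update}. Given the past and an audit, sub-Gaussianity yields
\begin{equation}\label{eq:up}
\E\Gamma_z\le e^{v_z\Delta-4.5v_z^2}\le e^{v_z\Delta-(v_z\Delta)^2}\le1+v_z\Delta ,
\end{equation}
where the last step uses $|v_z\Delta|\le1/2$. If $z$ is accurate, \eqref{eq:stake} also yields
\begin{equation}\label{eq:down}
\E\Gamma_z^{-1}\le e^{-v_z\Delta+5.5v_z^2}\le e^{-g^2\sigma_z^2/22}\le1-g^2\sigma_z^2/44 .
\end{equation}
We apply Ville's inequality three times.
\begin{enumerate}
\item[(i)] By \eqref{eq:up} and \eqref{eq:balance}, $\sum_zW_z$ is a supermartingale. At most $(2T)^i$ experts have $\|z\|_1=i$, so $\sum_{z\ne0}\varpi_z\le e^{-2\iota}$. Hence $\sum_zW_z<2e^\iota$ at all times, except with probability $e^{-\iota}$.
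\item[(ii)] Let $\Sigma_z$ be the sum of $\sigma_z^2$ over all queries so far, audited or not. Stop the process $(\varpi_z/W_z)\exp(pg^2\Sigma_z/44)$ just before the first query at which $z$ is inaccurate. Accuracy is determined before the audit is drawn, so \eqref{eq:down} makes the stopped process a supermartingale. It stays below $e^\iota/\varpi_z$ for all $z$, except with probability $\sum_z\varpi_ze^{-\iota}\le2e^{-\iota}$.
\item[(iii)] While expert $0$ is accurate, \eqref{eq:balance} and \eqref{eq:stake} give $\sum_{z\ne0}W_z\sigma_z\Delta=-W_0\sigma_0\Delta\le0$. By \eqref{eq:up}, the process $\sum_{z\ne0}W_z$, stopped just before expert $0$ is first inaccurate, is a supermartingale. It stays below $e^{-\iota}$, except with probability $e^{-\iota}$.
\end{enumerate}
Suppose that $z\ne0$ is always accurate. By (i) and (ii),
\[
pg^2\Sigma_z/44\le\log(2e^{2\iota}/\varpi_z^2)\le9\iota\|z\|_1 .
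\]
By \eqref{eq:stake} there are at most $\Sigma_z$ mistakes, and $396\iota\le\iota^2$ gives the claim.

Suppose that $z=0$ is always accurate. By (ii) and (iii), $W_0>e^{-\iota}>\sum_{z\ne0}W_z$ at all times. Then \eqref{eq:balance} forces $|\sigma_0|<1$, and there is no mistake.\qed

\subsection{Proof of Lemma \ref{lem:alarm}}
The inequality $\phi\ge\phi_0(g)$ is equivalent to
\begin{equation}\label{eq:key}
\frac{\iota^4D}{\phi g^2}\le n .
\end{equation}
Fix $a$, and let $m_j$ be the number of repairs in unit $(a,j)$. By \eqref{eq:m} and $g\ge\vep$,
\[
m_j\le2^{-j-1}D+\nu\le7\iota D .
\]
By Lemma~\ref{lem:fore}, the shadow forecasters of $a$ make at most $7(J+1)\iota^3DU_a/(\phi g^2)\le nU_a$ mistakes. The main forecasters of $a$ make at most
\[
M_a:=\frac{\iota^2}{\phi g^2}\sum_{j=0}^J2^jm_j
\]
mistakes. We claim that $M_a\le n$ if $\phi\ge\bar\phi(g)$.

If $g\ge\iota\vep\sqrt D$, then $\nu<1/2$. As $m_j$ is an integer, either $m_j=0$ or $m_j/2\le m_j-\nu\le2^{-j-1}D$. In both cases $2^jm_j\le D$, and \eqref{eq:key} gives $M_a\le n$.

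Otherwise $\phi\ge\phi_1(g)$. Using $\sum_j2^j\le2K$ and \eqref{eq:key},
\[
M_a\le\frac n2+\frac{12\iota^3KD\vep^2}{\phi g^4}
=\frac n2+\frac{12}{\iota}\,\frac{\phi_1(g)^2}{\phi^2}\,n\le n .
\]
The counter $Z_a$ increases only if the main or the shadow forecast is a mistake. Thus $Z_a\le n+nU_a\le2nU_a$ throughout.\qed

\subsection{Proof of Lemma \ref{lem:cost}}
\emph{Training rounds.} A training round of tier $j$ is recorded by $2^j$ units, each with $\lambda_s>h_j$. By Lemma~\ref{lem:pot} and \eqref{eq:key}, the number of training rounds is at most
\[
\sum_{j=0}^J\frac{K\iota D}{2^jh_j}=\frac{(J+1)\iota^5KD}{\phi g^2}\le\iota^2\phi T .
\]

\emph{Audit rounds.} By \eqref{eq:auditprob}, their number $Q$ satisfies $\E e^Q\le e^{2\iota\phi T}$. Hence $Q\le2\iota\phi T+\iota\le3\iota\phi T$, except with probability $e^{-\iota}$.

\emph{Gross errors.} We first show that, for fixed $\gamma_a\ge0$ with $\sum_a\gamma_a>\iota^2K$,
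\begin{equation}\label{eq:rank}
\mathbb P(\gamma_a\le U_a\text{ for all }a)\le e^{-\iota}.
\end{equation}
The probability is zero if some $\gamma_a>K$. Otherwise let $K_i=\#\{a:\gamma_a>i\}$, so that $\sum_a\gamma_a\le K+\sum_{i\le K}K_i$. Since $K+\iota K\sum_{i\le K}1/i\le\iota^2K$, some $i$ has $K_i>\iota K/i$. On the event in \eqref{eq:rank}, none of these $K_i$ actions has rank at most $i$. This has probability at most $(1-K_i/K)^i\le e^{-\iota}$.

In the continued phase, let $t^*$ be the first round by which the total number of gross errors exceeds $3\iota^2Kn$, if there is one. Let $3n\gamma_a$ be the number of gross errors for action $a$ up to $t^*$. By (F2), $t^*$ and $(\gamma_a)$ are independent of $U$. So by \eqref{eq:rank}, except with probability $e^{-\iota}$, some action $a$ has more than $3nU_a$ gross errors by round $t^*$.

Each gross error either coincides with a shadow mistake or increases $Z_a$. By Lemma~\ref{lem:alarm}, $Z_a>2nU_a$ at round $t^*$, so the actual phase ends no later than $t^*$. Whether or not $t^*$ exists, the actual phase thus has at most $3\iota^2\phi T+1$ rounds with a gross error. Since $\phi T\ge1$, the three counts sum to at most $5\iota^2\phi T$.\qed

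\section{Detailed Proofs in Sections \ref{sec:sig} and \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Proposition \ref{prop:cube}}
All paths below are $1$-Lipschitz with $|X_t|\le1$ at integer times. Every feature is then bounded by $1$, so $|x_t|\le\sqrt D$.

For $N=1$, take $k=d$ and interpolate linearly between $X_0=0$ and the points $X_t=y_t/(2\sqrt d)$. Let $P$ return $2\sqrt d$ times the endpoint. From now on $N\ge2$.

We use the following classical facts \cite{CK,Reu}. The signature of a concatenation is the tensor product of the signatures, and $\Sig^u\Sig^v=\Sig^{u\sh v}$, where $\sh$ is the shuffle product of words. Define a linear map on tensors of degree $N$ by
\[
\Theta(e_{i_1}\otimes\dots\otimes e_{i_N})=[\dots[e_{i_1},e_{i_2}],\dots,e_{i_N}],\qquad i_1,\dots,i_N\in\{0,\dots,d\}.
\]
The Dynkin--Specht--Wever theorem states that $\Theta(\Lambda)=N\Lambda$ for every $\Lambda$ in the range of $\Theta$. By Witt's formula, this range has dimension
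\[
k=\frac1N\sum_{r\mid N}\textup{M\"ob}(r)(d+1)^{N/r}\ge\frac{(d+1)^N}{2N}\ge\frac D{4N}.
\]
For the first inequality, the terms with $r>1$ total at most $2(d+1)^{N/2}$ in absolute value. This suffices when $(d+1)^N\ge16$, and the cases $(d,N)=(1,2),(1,3),(2,2)$ give $k=1,2,3$.

\emph{Step 1: realizing brackets.} We identify a path with its time-augmented signature. A pair of paths $(u,v)$ \emph{realizes} a homogeneous tensor $\Lambda$ if $u-v=\Lambda+\cdots$, where the dots denote terms of higher degree. A pause of duration one and the empty path realize $e_0$. For $i\ge1$, a segment of duration one and velocity $e_i$, paired with that pause, realizes $e_i$.

Time cannot be reversed, so we replace group commutators by words of the kind used by Mal'cev \cite{Mal}. Let $(u,v)$ realize $\Lambda$, and let $(z,z')$ realize $e_i$. With a subscript $1$ for the part of degree one,
\[
uzv-vzu=(u-v)zv-vz(u-v)=[\Lambda,z_1+v_1]+\cdots .
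\]
The same holds for $z'$, and hence
\[
(uzv)(vz'u)-(vzu)(uz'v)=[\Lambda,z_1-z_1']+\cdots=[\Lambda,e_i]+\cdots .
\]
This step turns a bound $\tau$ on the durations into $4\tau+2$. By induction, every bracket $[\dots[e_{i_1},e_{i_2}],\dots,e_{i_N}]$ is realized by two $1$-Lipschitz piecewise linear paths of duration at most $4^N-1$.

\emph{Step 2: the cube.} Among these brackets, choose a basis $\Lambda_1,\dots,\Lambda_k$ of the range of $\Theta$ with maximal volume. By Cramer's rule, every bracket has coordinates in $[-1,1]$ in this basis. Let $P_0$ send a tensor $\Lambda$ of degree $N$ to the coordinates of $\Theta(\Lambda)/N$. Its entries lie in $[-1,1]$, and $P_0\sum_iy_i\Lambda_i=y$.

Let $(u_i,v_i)$ realize $\Lambda_i$. Given $y\in\{-1,0,1\}^k$, concatenate over $i$ the path $v_iv_i$, $u_iv_i$ or $u_iu_i$, according as $y_i=-1,0$ or $1$. Then return to the origin at unit speed, and call the resulting loop $\omega_y$. Since $N\ge2$, the paths $u_i$ and $v_i$ have equal durations and increments. So the return segment and the total duration $H\le4k4^N\le D^4$ do not depend on $y$, and
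\[
\omega_y-\omega_0=\sum_iy_i\Lambda_i+\cdots .
\]
Put $\tilde\omega_y(s)=\omega_y(Hs)/H$ for $s\in[0,1]$. Writing $\Sig_{(N)}$ for the part of degree $N$, we obtain
\begin{equation}\label{eq:y}
y=H^NP_0\bigl(\Sig_{(N)}(\tilde\omega_y)-\Sig_{(N)}(\tilde\omega_0)\bigr).
\end{equation}
Let $X$ traverse the loop $\tilde\omega_{y_t}$ during $[t-1,t]$.

\emph{Step 3: passing to the pruned features.} The word $0^N$ has coordinate $1/N!$. Every other word of length $N$ has the form $ui0^r$ with $i\ne0$. The shuffle identity gives
\[
\Sig^{ui0^r}(Y)=\int_0^1\Sig^u(Y_{[0,s]})\frac{(1-s)^r}{r!}\,dY_s^i
=\sum_{j=0}^r\frac{(-1)^j}{(r-j)!}\Sig^{(u\sh0^j)i}(Y).
\]
This is a combination of pruned features whose coefficients have absolute sum at most $e\,2^{N-1}\le2D$. The constant feature accounts for $\Sig_{(N)}(\tilde\omega_0)$. So \eqref{eq:y} reads $y=P\bar x(\tilde\omega_y)$, where the rows of $P$ have norm at most $H^ND(2D+1)\le D^{6N}$.\qed

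\subsection{Proof of Theorem \ref{thm:lower}}
We start with the standard argument of \cite{ACFS}. Split the horizon into blocks of length at most $\tau$. In block $i$, an independent uniform action $a_i$ has mean $\Delta$, and all other actions have mean $0$. Let the contexts be independent of $(a_i)$. We claim that, on average over $(a_i)$,
\begin{equation}\label{eq:block}
\tau\Delta^2\le K/4\quad\Longrightarrow\quad\E R(T)\ge\Delta T/4 .
\end{equation}
Fix a block of length $\tau'\le\tau$, and condition on the contexts and the other hidden actions. Let $Q_a$ count the plays of $a$ in the block. Let $\E_a$ refer to hidden action $a$, and $\E_0$ to zero means in the block. The relative entropy of the second law with respect to the first is $\Delta^2\E_0Q_a/2$. By the inequalities of Pinsker and Jensen,
\[
\frac1K\sum_a\E_aQ_a\le\frac{\tau'}K+\frac{\tau'\Delta}2\sqrt{\frac{\tau'}K}\le\frac{3\tau'}4 ,
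\]
which proves \eqref{eq:block}.

We apply \eqref{eq:block} to three families. In each, $\cK$ is the finite set of windows that occur, so any function on $\cK$ extends to a continuous functional. Take $k$ and $P$ from Proposition~\ref{prop:cube}. We use $\beta_a=P^\top\theta_a$ with $\|\theta_a\|_1\le T$, which ensures $|\beta_a|\le S$.

\emph{(a) The term $\vep T$.} Let $X_s=(s/T)e_1$, so that all windows are distinct. Take $\tau=1$, $\Delta=\vep/2$ and $\theta_a=0$. The regret is at least $\vep T/8$.

\emph{(b) The term $\sqrt{KkT}$.} Take $\tau=\lceil T/k\rceil$ and $\Delta=1\wedge\sqrt{K/(4\tau)}$. In block $i$, let $Px_t$ be the $i$-th unit vector of $\R^k$, and put $\theta_{a,i}=\Delta\one\{a_i=a\}$. Unused coordinates of $\theta_a$ are zero. The model is exactly linear, and the regret is at least $c\min\{T,\sqrt{KkT}\}$.

\emph{(c) The remaining term.} Put $u=\log(64KT)$ and
\[
\Delta=\frac1{4u}\min\bigl\{1,\ \vep\sqrt k,\ \sqrt{K\vep}\,(k/T)^{1/4}\bigr\}.
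\]
We show that some instance has regret at least $\Delta T/16$. By (a), we may assume $\Delta>2\vep$. Take $\tau=\lfloor K/(4\Delta^2)\rfloor$, so that there are $M\le1+8T\Delta^2/K$ blocks. In block $i$, let $Px_t=y^{(i)}$, where the $y^{(i)}$ are independent and uniform on $\{-1,1\}^k$. Set
\[
\theta_a=\frac\Delta k\sum_{i:\,a_i=a}y^{(i)},\qquad s_a=\#\{i:a_i=a\}.
\]
Since $\E e^{s_a}\le e^{2M/K}$, except with probability $e^{-u}$ we have
\[
s_a\le2M/K+u\le2u+16T\Delta^2/K^2 .
\]
Consider the approximation error $E_{a,i}=\langle\theta_a,y^{(i)}\rangle-\Delta\one\{a_i=a\}$. Given $y^{(i)}$ and the hidden actions, it is $\Delta/k$ times a sum of at most $s_ak$ independent signs. By Hoeffding's inequality, except with a further probability $2e^{-u}$,
\[
E_{a,i}^2\le\frac{2u\Delta^2s_a}k\le\frac{4u^2\Delta^2}k+\frac{32uT\Delta^4}{K^2k}\le\vep^2 .
\]
These bounds hold for all $a$ and $i$ with probability at least $1-3KTe^{-u}\ge7/8$.

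On this event, two blocks with the same vector $y^{(i)}$ have the same hidden action, because $\Delta>2\vep$. The means are therefore functions of the window, and Assumption~\ref{as:approx} holds. The complementary event contributes at most $\Delta T/8$ to the average in \eqref{eq:block}. So some admissible instance has regret at least $\Delta T/8$.

Taking the largest of the three bounds and using $k\ge D/(4N)$ proves the theorem.\qed

\section{Detailed Proofs in Section \ref{sec:variants}}\label{app:variants}

\subsection{Proof of Theorem \ref{thm:fast}}
Recording does not depend on the outcome of the audit, so (F1) and (F3) still hold. Hence so do Lemmas~\ref{lem:charge}--\ref{lem:pot} and the counts of training and audit rounds in the proof of Lemma~\ref{lem:cost}. We take the same union bound as before and use the rule that never repairs.

Put $g_*=\iota\vep\sqrt{K\wedge D}$, and fix an unsaturated level with $g\ge g_*$. By Lemma~\ref{lem:sample}, a gross error requires $|\langle q,x_t\rangle|>g$.

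Tiers with $2^j\ge D$ exist only if $K\ge D$, and then $g\ge\iota\vep\sqrt D$. Their units record only training rounds, so $|\cT|\le\iota D/h_j$. By \eqref{eq:pot}, at every query
\[
\langle q,x_t\rangle^2\le h_j\|q\|_V^2\le\iota^2Dh_j+6\iota D\vep^2\le g^2 .
\]
These tiers make no gross error.

A unit with $2^j<D$ records all its queries, and these have $\lambda_s\le1$. By \eqref{eq:pot}, it makes at most $8(\iota^2D+6\vep^2|\cT|)/g^2$ gross errors. Each round is recorded by at most $4(K\wedge D)$ such units. Adding the training and audit rounds, the level is charged at most
\[
2\iota^2\phi_0(g)T+\frac{\iota^3KD+192(K\wedge D)\vep^2T}{g^2}
\]
rounds. Multiply by $192g$ and sum over the levels, using that unsaturated levels have $g\ge\iota^3\sqrt{KD/T}$. The result is at most $C\iota^5\sqrt{KDT}+Cg_*T$. Saturated levels and levels with $g<g_*$ add at most $192(\iota^3\sqrt{KDT}+g_*T)$.\qed

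\subsection{Proof of Theorem \ref{thm:react}}
We may assume $G<T$. Since $G\ge\sqrt{KDT}$, this gives $G\ge KD$, and so $h\le1$. The proofs of Lemmas~\ref{lem:pot} and~\ref{lem:fore} now involve only observed rewards and supermartingales. They remain valid, with $\Omega_0$ restricted to the observed noise. Lemma~\ref{lem:charge} is deterministic, and Lemma~\ref{lem:sample} is not needed. We again take a union bound over levels and units.

Saturated levels contribute at most $192\iota^3G$. Fix an unsaturated level with $g\ge\vep$. It has at most $K\iota D/h=\iota G/g$ training rounds and, except with probability $e^{-\iota}$, at most $2G/g+\iota$ audit rounds. By \eqref{eq:m} and $g\ge\iota^3G/T$, each unit has
\[
m\le\nu'+\nu,\qquad\nu':=\frac{KD^2T}{\iota G^2}.
\]
Since $m$ is an integer, $m\le\bar m:=2\nu'\one\{\nu'\ge\frac12\}+2\nu\one\{\nu\ge\frac12\}$. By Lemma~\ref{lem:fore}, the level makes at most $\iota^2K^2\bar m/(\phi g^2)$ mistakes. Its contribution to the regret is thus at most
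\[
C\iota G+C\iota^2K^2T\bar m/G .
\]
If $G=D\sqrt{KT}$, then $\nu'<1/2$. Otherwise $G^4=K^3D^2T^2$, and $K^2T\nu'/G=G/\iota$. Summing over at most $\iota$ levels, we get for every $g_*\ge\vep$
\[
R(T)\le C\iota^3G+192g_*T+C\iota^3\sum_{g_*\le g<\iota\vep\sqrt D}\frac{K^2D\vep^2T}{Gg^2}.
\]
The choices $g_*=\iota\vep\sqrt D$ and $g_*=\vep+\iota(K^2D\vep^2/G)^{1/3}$ give the two branches of the minimum.\qed

\end{document}
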